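\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\Kn}{\mathcal{K}_n}
\newcommand{\Jn}{\mathcal{J}_n}

\title{A short proof of efficiency for inverse probability weighted
estimators based on the highly adaptive lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting by the inverse of a flexibly estimated propensity score often leaves
a bias too large for root-$n$ inference. Ertefaie, Hejazi and van der Laan
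showed that an undersmoothed highly adaptive lasso avoids this bias and attains
the nonparametric efficiency bound. We give a short proof of their theorem.
Moving a little coefficient mass off one knot shows that their undersmoothing
condition controls the score in every available direction. One direction gives
the convergence rate of the propensity score, and a second gives efficiency. No
rate theorem for the lasso is needed. When the knots are unrestricted, their
approximation assumption can be deleted. When the knots are the observations,
we make explicit two conditions on which the original proof relies, and show by
example that the theorem fails without either of them.
\end{abstract}

\section{Introduction}\label{intro}

Inverse probability weighting estimates a counterfactual mean by dividing each
treated outcome by an estimate of the propensity score \citep{robins1994}.
Although it uses no outcome regression, it can be efficient if the propensity
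score is fitted richly enough. \citet{hirano2003} proved this for a logistic
series estimator under strong differentiability conditions.

The highly adaptive lasso \citep{benkeser2016,vdl2017} replaces
differentiability by a bound on the sectional variation norm.
\citet[Theorem~1]{ertefaie2020} showed that it yields efficient weights once the
smallest score among its active basis functions is $o_p(n^{-1/2})$. Their proof
adapts that of \citet{vdl2019}. It perturbs the active coefficients along
multiplicative paths, corrects one coordinate to preserve the $L_1$-norm, and
transfers the resulting score equation from a projection to the function of
interest. The weighted mean is then linearized separately. Both the transfer and
the linearization call on an external convergence rate
\citep{vdl2017,bibaut2019}. Later extensions keep this approach
\citep{ertefaie2023,wolf2026}.

The ingredients of our argument have precedents. Lemma~\ref{lem:score} is a form
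of the lasso optimality conditions \citep{osborne2000}. The balancing literature
reads such conditions as approximate covariate balance, and relates weighted
estimators to augmented ones as in our equation~\eqref{eq:identity}
\citep{benmichael2021,brunssmith2023}. Obtaining a rate by using the Donsker
property twice is a device of \citet{vdl2017}, who applies it to the loss. For
plug-in estimators, \citet{qiu2021} prove efficiency when a fixed bound is at
least the norm of the true function plus that of a gradient. Closest to our use
of the optimality conditions is the work of \citet{garcia2026} on principal
component versions of the estimator under squared error loss. They bound scores
through stationarity, and obtain rates separately by bracketing entropy and
peeling.

We observe that a single score bound supplies both the rate and the
linearization. The proof then consists of a brief lemma, one inequality and one
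identity. It differs from the original in that
\begin{enumerate}[(i),leftmargin=1cm]
  \item one additive perturbation replaces the family of paths and its
    correction, and it covers inactive basis functions as well as active ones;
  \item the convergence rate follows from the undersmoothing condition, so no
    rate theorem is imported; and
  \item the score equation need not be transferred from the approximating
    function to its target.
\end{enumerate}

\section{Preliminaries}\label{prelim}

\subsection{Problem formulation, notation, and target parameter}

Let $P_n$ be the empirical distribution of $n$ independent copies of
$O=(W,A,Y)\sim P_0$, with covariates $W$ in a cube $[0,\tau]\subset\R^d$,
treatment $A\in\{0,1\}$ and outcome $Y\in\R$. Write $Pg=\int g\,dP$, holding $g$
fixed if it is random, and let $\|\cdot\|_2$ be the norm of $L^2(P_0)$. Put
\[
  G_0=\E(A\mid W),\qquad \theta_0=\logit G_0,\qquad
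  Q_0=\E(Y\mid A=1,W),\qquad f=Q_0/G_0 .
\]
The target is $\psi_0=P_0Q_0$. Under consistency, ignorability and positivity,
it is the mean counterfactual outcome under treatment.

\subsection{Inverse probability weighted mapping}

The weighted estimating function is $U_{G_0}=AY/G_0-\psi_0$. Its projection on
the scores of the treatment mechanism is $D_{\mathrm{CAR}}=f\,(A-G_0)$, and the
canonical gradient in the nonparametric model is
$D^\star=U_{G_0}-D_{\mathrm{CAR}}$ \citep{robins1994,hahn1998}. An estimator is
regular and efficient if and only if it equals
$\psi_0+P_nD^\star+o_p(n^{-1/2})$ \citep[Lemma~25.23]{vdv1998}.

\subsection{The highly adaptive lasso estimator}\label{hal}

For a knot $u\in[0,\tau]$, let $\phi_u(w)=\I(u\le w)$, the inequality being
coordinatewise. A c\`adl\`ag function $h$ has finite sectional variation norm
exactly when $h=\int\phi_u\,d\mu(u)$ for a finite signed measure $\mu$. This
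measure is unique, and the norm $\|h\|_v$ equals its total variation
\citep{aistleitner2015,munch2024}. In particular $\|h\|_\infty\le\|h\|_v$, and
for a finite sum over distinct knots $\|h\|_v$ is the $L_1$-norm of the
coefficients.

Take a Borel set of knots $\Kn\subset[0,\tau]$, which may depend on the data.
Let $\Hn$ be the linear space of those $h$ whose measure is concentrated on
$\Kn$. Two choices appear in \citet{ertefaie2020}.
\begin{itemize}
  \item \emph{Observed knots}: $\Kn$ consists of the points obtained from some
    $W_i$ by setting a subset of its coordinates to zero. These are the knots in
    their definition of the fit.
  \item \emph{Unrestricted knots}: $\Kn=[0,\tau]$. This gives minimization over
    a whole variation ball, the setting of the rates that they quote.
\end{itemize}
The two estimators can differ when $d\ge2$ \citep{munch2024}, and we treat them
together.

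Given a data-dependent bound $\lambda_n>0$, call $\theta\in\Hn$ \emph{feasible}
if $\|\theta\|_v\le\lambda_n$. The highly adaptive lasso estimator is
$G_n=\expit\theta_n$, where $\theta_n=\sum_{u\in\Jn}\beta_u\phi_u$ minimizes the
log-likelihood loss $P_n\{\log(1+e^\theta)-A\theta\}$ over feasible $\theta$.
Here $\Jn\subset\Kn$ is the finite set of active knots, those with
$\beta_u\ne0$. The derivative of the loss at $\theta_n$ in direction $h$ is
minus the score
\[
  S_n(h)=P_n\{h\,(A-G_n)\}.
\]
By convexity, a feasible $\theta_n$ is a minimizer if and only if
\begin{equation}\label{eq:opt}
  S_n(\theta-\theta_n)\le0\qquad\text{for every feasible }\theta .
\end{equation}

\subsection{The Donsker property}

Like the original proof, ours uses the fact that variation balls are Donsker
classes. Let $r_n$ be a sum of a fixed number of terms $\xi\,F(g_n,h_n)$. In
each term, $\xi\in L^2(P_0)$ and $F\in C^1(\R^2)$ are fixed, while $g_n,h_n$ are
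random functions of $W$ with $\|g_n\|_v+\|h_n\|_v=O_p(1)$. Then, for fixed
$r\in L^2(P_0)$,
\begin{align}
  (P_n-P_0)\,r_n&=O_p(n^{-1/2}),\label{eq:tight}\\
  (P_n-P_0)(r_n-r)&=o_p(n^{-1/2})\qquad\text{if }\|r_n-r\|_2=o_p(1).
  \label{eq:equi}
\end{align}
These are textbook facts; the numbers that follow refer to \citet{vdvw1996}. The
class $\{\xi\phi_u\}$ is VC-subgraph with a square-integrable envelope, hence
Donsker (2.6.8, 2.6.18). So is its closed symmetric convex hull, which contains
$\{\xi h:\|h\|_v\le1\}$ (2.10.2, 2.10.3). A Lipschitz function of finitely many
Donsker classes with square-integrable envelopes is Donsker (2.10.6), and on
variation balls $\xi F(g,h)$ is a Lipschitz function of $(\xi,\xi g,\xi h)$.
Statements \eqref{eq:tight} and \eqref{eq:equi} are the resulting tightness and
asymptotic equicontinuity.

\section{Methodology}\label{methods}

The inverse probability weighted estimator is $\hat\psi=P_n(AY/G_n)$. For any
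bounded function $h$ of $W$,
\begin{equation}\label{eq:identity}
  \hat\psi-\psi_0=(P_n-P_0)\Big\{\frac{AY}{G_n}-h\,(A-G_n)\Big\}
  +S_n(h)+P_0\Big\{\Big(h-\frac{Q_0}{G_n}\Big)(G_n-G_0)\Big\}.
\end{equation}
To check this, expand the right side using $\E(A\mid W)=G_0$ and
$\E(AY\mid W)=G_0Q_0$. For $h$ near $f$, the first term will produce
$P_nD^\star$ and the last will be a product of two errors. The middle term is
governed by the undersmoothing condition of
\citet[equation~4]{ertefaie2020},
\begin{equation}\label{eq:under}
  \delta_n:=\min_{u\in\Jn}|S_n(\phi_u)|=o_p(n^{-1/2}),
\end{equation}
where we set $\delta_n=0$ if $\Jn$ is empty. This minimum is also a maximum.

\begin{lemma}\label{lem:score}
For every $h\in\Hn$, we have $|S_n(h)|\le\delta_n\|h\|_v$.
\end{lemma}

We apply the lemma in two directions, under the following assumptions.

\begin{assumption}\label{ass:reg}
The functions $Q_0$ and $G_0$ are c\`adl\`ag with finite sectional variation
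norm. Moreover, $G_0$ is bounded away from $0$ and $1$, $\E(AY^2)<\infty$, and
$\lambda_n=O_p(1)$.
\end{assumption}

\begin{assumption}\label{ass:approx}
There are possibly random $\tilde\theta,\tilde f\in\Hn$ such that
\begin{enumerate}[(a),leftmargin=1cm]
  \item $\|\tilde\theta\|_v=O_p(1)$ and
    $\|\tilde\theta-\theta_0\|_2=o_p(n^{-1/4})$;
  \item $\|\tilde f\|_v=O_p(1)$ and $\|\tilde f-f\|_2=O_p(n^{-1/4})$.
\end{enumerate}
\end{assumption}

These assumptions ask for no more than the original proof uses.
\citet{ertefaie2020} list three hypotheses: condition~\eqref{eq:under}, the
first sentence of Assumption~\ref{ass:reg}, and that the $L^2(P_0)$ projection
of $f$ on the active basis functions lies within $O_p(n^{-1/4})$ of $f$. The
second sentence of Assumption~\ref{ass:reg} records their setting. Positivity
follows from their representation of $\logit G$ as a function of finite norm,
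and the moment condition says that the efficiency bound is finite. The bound on
$\lambda_n$ underlies their Donsker condition. Some restriction on $\lambda_n$
is unavoidable, since an interpolating fit has vanishing scores and gives
$\hat\psi=P_n(AY)$.

The proof of their Lemma~1 uses two further properties. It takes the rate
$\|G_n-G_0\|_2=o_p(n^{-1/4})$ as known, and it treats the coefficients of the
projection as having $L_1$-norm $O_p(1)$. The first gives
Assumption~\ref{ass:approx}(a) with $\tilde\theta=\theta_n$. The second gives
Assumption~\ref{ass:approx}(b) with $\tilde f$ equal to the projection. With
unrestricted knots, Assumption~\ref{ass:approx} holds automatically
(Corollary~\ref{cor:knots}). With observed knots, neither property follows from
the listed hypotheses, and the conclusion can fail if either is omitted
(Section~\ref{examples}).

\begin{theorem}\label{th:main}
Suppose that $\lambda_n$ satisfies condition~\eqref{eq:under} and that
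Assumptions~\ref{ass:reg} and~\ref{ass:approx} hold. Then
$\|G_n-G_0\|_2=o_p(n^{-1/4})$ and
\[
  \hat\psi-\psi_0=P_n(U_{G_0}-D_{\mathrm{CAR}})+o_p(n^{-1/2}).
\]
In particular, $\hat\psi$ is asymptotically efficient.
\end{theorem}

Because $\expit$ is increasing, the score in the direction
$\theta_n-\tilde\theta$ measures the squared error of the fit, and this gives
the rate. The score in the direction $\tilde f$ is the middle term
of~\eqref{eq:identity}. Section~\ref{proofs} of the Supplementary Material
contains the whole proof.

\section{Estimation}\label{estim}

Two consequences bear on the construction of the estimator. Neither is used in
proving Theorem~\ref{th:main}.

\subsection{Choice of knots}

Since $\tilde\theta$ and $\tilde f$ may use inactive knots,
Assumption~\ref{ass:approx} concerns only the set $\Kn$. For a large enough set
it is no restriction.

\begin{corollary}\label{cor:knots}
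Let the knots be unrestricted, or form the grid
$\prod_{l=1}^d\{0,W_{1l},\dots,W_{nl}\}$. Then the conclusions of
Theorem~\ref{th:main} follow from Assumption~\ref{ass:reg} and
condition~\eqref{eq:under} alone.
\end{corollary}

The reduction to a grid is that of \citet{fang2021}. When $d=1$, the grid is the
set of observed knots.

\subsection{Undersmoothing in practice}

Condition~\eqref{eq:under} is compatible with a bounded $\lambda_n$, because any
fixed amount of slack enforces it. \citet{garcia2026} make the analogous
observation in their least squares setting.

\begin{corollary}\label{cor:slack}
Let Assumptions~\ref{ass:reg} and~\ref{ass:approx}(a) hold. If, for some fixed
$\gamma>0$, we have $\lambda_n\ge\|\tilde\theta\|_v+\gamma$ with probability
tending to one, then condition~\eqref{eq:under} holds. In particular, with
unrestricted or grid knots, $\hat\psi$ is efficient under
Assumption~\ref{ass:reg} for every fixed bound $\lambda>\|\theta_0\|_v$.
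\end{corollary}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

\section{Theoretical results: Proofs of Lemma~\ref{lem:score} and
Theorem~\ref{th:main}}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We may assume $\|h\|_v=1$. For $u\in\Jn$ and $0<\epsilon\le|\beta_u|$,
subtracting $\epsilon\sgn(\beta_u)\phi_u$ from $\theta_n$ lowers its norm by
$\epsilon$. Hence $\theta_n-\epsilon\sgn(\beta_u)\phi_u\pm\epsilon h$ is
feasible, and \eqref{eq:opt} gives $|S_n(h)|\le|S_n(\phi_u)|$. Now minimize
over $u$. If $\Jn$ is empty, then $\theta_n=0$ and $\pm\lambda_nh$ is feasible,
so $S_n(h)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: the rate.} Put $h_n=\theta_n-\tilde\theta$,
$e_n=\|\theta_n-\theta_0\|_2$ and $a_n=\|\tilde\theta-\theta_0\|_2$. Both
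$\theta_n$ and $\theta_0$ take values in $[-M_n,M_n]$, where
$M_n=\max(\lambda_n,\|\theta_0\|_\infty)=O_p(1)$. On this interval the slope of
$\expit$ lies between $c_n=\expit'(M_n)$ and $1$, and $1/c_n=O_p(1)$. Splitting
$h_n$ at $\theta_0$ and using the Cauchy--Schwarz inequality, we get
\[
  c_ne_n^2-a_ne_n\le P_0\{h_n(G_n-G_0)\}=(P_n-P_0)\{h_n(A-G_n)\}-S_n(h_n),
\]
where the equality holds because $P_0\{h_n(A-G_0)\}=0$. Since
$a_ne_n\le c_ne_n^2/2+a_n^2/(2c_n)$ and $a_n^2=o_p(n^{-1/2})$,
\begin{equation}\label{eq:basic}
  \tfrac12c_ne_n^2+S_n(h_n)\le(P_n-P_0)\{h_n(A-G_n)\}+o_p(n^{-1/2}).
\end{equation}
Lemma~\ref{lem:score} gives $S_n(h_n)=o_p(n^{-1/2})$. By \eqref{eq:tight}, the
right side of \eqref{eq:basic} is $O_p(n^{-1/2})$, so $e_n=o_p(1)$. Then
$\|h_n(A-G_n)\|_2\le e_n+a_n=o_p(1)$, and by \eqref{eq:equi} the right side is
$o_p(n^{-1/2})$. Thus $e_n=o_p(n^{-1/4})$. As $M_n=O_p(1)$, the same rate holds
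for $\|G_n-G_0\|_2$ and $\|1/G_n-1/G_0\|_2$.

\emph{Step 2: the expansion.} Take $h=\tilde f$ in \eqref{eq:identity}. The
middle term is $o_p(n^{-1/2})$ by Lemma~\ref{lem:score}. The last term is at
most, in absolute value,
\[
  \big(\|\tilde f-f\|_2+\|Q_0\|_\infty\|1/G_n-1/G_0\|_2\big)\,\|G_n-G_0\|_2
  =o_p(n^{-1/2}).
\]
In the first term, $\|\tilde f(A-G_n)-f(A-G_0)\|_2=o_p(1)$, and truncating $Y$
shows that
\[
  \|AY(1/G_n-1/G_0)\|_2\le n^{1/4}\|1/G_n-1/G_0\|_2
  +O_p(1)\,\|AY\,\I(|Y|>n^{1/4})\|_2=o_p(1).
\]
By \eqref{eq:equi}, the first term is therefore
\[
  (P_n-P_0)\{AY/G_0-f(A-G_0)\}+o_p(n^{-1/2})=P_nD^\star+o_p(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Additional results: Proofs of Corollaries~\ref{cor:knots}
and~\ref{cor:slack}}

\begin{proof}[Proof of Corollary~\ref{cor:knots}]
Move each coordinate of each knot up to the nearest grid value at or above it,
deleting the knot if there is none. This leaves a function unchanged on the
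sample and does not increase its norm. A minimizer over the grid is thus a
minimizer with unrestricted knots. For those knots,
Assumption~\ref{ass:approx} holds with $\tilde\theta=\theta_0$ and $\tilde f=f$,
provided these functions have finite norm.

That standard fact is also used by \citet{ertefaie2020}; we prove it for
completeness. Let $g=1-2G_0$ have measure $\mu$. Since
$\phi_u\phi_{u'}=\phi_{u\vee u'}$, the norm is submultiplicative and
$g^k=\int\phi_{u_1\vee\dots\vee u_k}\,d\mu^{\otimes k}$. Split this integral into
$k^d$ pieces, according to the first index that attains the maximum in each
coordinate. On each piece, at most $d$ of the $u_j$ determine the maximum. Given
these, each remaining $u_j$ ranges over a box with lower corner $0$. The
$\mu$-measure of such a box is zero or a limit of values of $g$. Hence
\[
  \|g^k\|_v\le k^d\,\|g\|_v^d\,\|g\|_\infty^{k-d}\qquad(k\ge d).
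\]
Positivity gives $\|g\|_\infty<1$, so the series $1/G_0=2\sum_{k\ge0}g^k$ and
$\theta_0=-2\sum_{k\text{ odd}}g^k/k$ converge in $\|\cdot\|_v$. Finally,
$\|f\|_v\le\|Q_0\|_v\|1/G_0\|_v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slack}]
With probability tending to one, $\tilde\theta\pm\gamma\phi_u$ is feasible for
every $u\in\Kn$. Then \eqref{eq:opt} gives $S_n(h_n)\ge\gamma\delta_n\ge0$.
Inequality~\eqref{eq:basic} was derived without \eqref{eq:under}, and both terms
on its left side are now nonnegative. As in Step~1, \eqref{eq:tight} gives
$e_n=o_p(1)$, and \eqref{eq:equi} then makes the right side $o_p(n^{-1/2})$.
Hence $\delta_n=o_p(n^{-1/2})$. For the last assertion, use unrestricted knots
with $\tilde\theta=\theta_0$, as in the preceding proof.
\end{proof}

\section{Additional examples}\label{examples}

The two examples below use observed knots. Each satisfies
Assumption~\ref{ass:reg}, condition~\eqref{eq:under} and the projection
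hypothesis of \citet{ertefaie2020}, together with one part of
Assumption~\ref{ass:approx}. In each, the expansion in Theorem~\ref{th:main}
fails.

Let $T\in(0,1)$ and two uniform signs $s_1,s_2$ be independent. Put
\[
  X=(s_1T,\;s_2(1-T)),\qquad \sigma=s_1s_2,\qquad
  W=(1+X_1,\,1+X_2,\,1-X_1,\,1-X_2).
\]
Every basis function $\phi$ with an observed knot is, on the range of $W$,
either the indicator of a single point or \emph{balanced}, meaning that
$\E(\sigma\phi\mid T)=0$.

To see this, let the knot come from an observed value $x$ of $X$. Then
$\phi=\I(X_1\in I_1,X_2\in I_2)$, where each $I_l$ is $\R$, $[x_l,\infty)$,
$(-\infty,x_l]$ or $\{x_l\}$, and
\[
  4\,\E(\sigma\phi\mid T=t)
  =\{\I_{I_1}(t)-\I_{I_1}(-t)\}\{\I_{I_2}(1-t)-\I_{I_2}(t-1)\}.
\]
A nonzero product requires $t\ge|x_1|$ and $1-t\ge|x_2|=1-|x_1|$, so $t=|x_1|$.
It then requires $-x_l\notin I_l$ for both $l$, so that
$I_l\subset\{y:y/x_l\ge1\}$. Since $|X_1|+|X_2|=1$, this forces $\phi=\I(X=x)$.

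\subsection{Example \#1: The propensity score cannot be approximated}

Let $T$ be uniform, $G_0=1/2+\sigma/4$ and $\lambda_n=1$, and let $Y$ be an
independent uniform sign. The function
$\sigma=(2\phi_{(1,0,0,0)}-1)(2\phi_{(0,1,0,0)}-1)$ has finite norm. As $f=0$,
the projection hypothesis and Assumption~\ref{ass:approx}(b) hold trivially.

Single points have probability zero, so $P_0\{h(A-1/2)\}=P_0(h\sigma)/4=0$ for
all $h\in\Hn$. The proofs of \eqref{eq:basic} and Corollary~\ref{cor:slack}
therefore apply with $G_0$ replaced by $1/2$ and with $\theta_0,\tilde\theta$
replaced by $0$. They give condition~\eqref{eq:under} and
$\|G_n-1/2\|_2=o_p(1)$. Since $P_0(AY/G_n)=0=\psi_0$, \eqref{eq:equi} yields
\[
  \hat\psi-\psi_0=P_n(2AY)+o_p(n^{-1/2}).
\]
The influence function $2AY$ differs from $D^\star=AY/G_0$.

\subsection{Example \#2: The projection has unbounded coefficients}

Let $T$ take distinct values $t_1,t_2,\dots$ with probabilities $4p_j$, where
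$p_j\propto2^{-j^2}$. Each $t_j$ gives four atoms $w$ of $W$, each of mass
$p_j$. We write $j=j(w)$ for the index of an atom and $\sigma_w$ for its value
of $\sigma$. On the range of $W$, $\phi_w$ is the indicator of $w$. With
$b_j=2^{-j-3}$, set
\[
  G_0=\tfrac12+\sum_w\sigma_wb_{j}\phi_w\in[\tfrac14,\tfrac34],\qquad
  f=\phi_{(1,1,0,0)},\qquad Y=Q_0=fG_0 .
\]
For large $n$, define
\[
  K=\max\{j:p_j\ge n^{-1/2}\},\qquad \delta=\min(n^{-1/2}/K,\;p_Kb_K/2).
\]
Then $K\to\infty$, $2^K=n^{o(1)}$ and $\delta=n^{-1/2-o(1)}$. Call an atom heavy
if $j\le K$, and light otherwise.

The variable $Z_w=P_n\{\phi_w(A-1/2)\}$ has mean $\sigma_wp_jb_j$ and variance
at most $p_j/n$. Since $K/(np_Kb_K^2)\to0$, Chebyshev's inequality and a union
bound show that $P_n\phi_w/p_j$ and $\sigma_wZ_w/(p_jb_j)$ tend to one in
probability, uniformly over heavy atoms. For the light atoms,
\[
  \E\sum_{w\text{ light}}|Z_w|=O(p_{K+1}b_K+n^{-3/4})=o(\delta).
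\]

We now exhibit the fit on an event of probability tending to one; elsewhere,
take $\lambda_n=1$. Put
\[
  \theta_n=\sum_{w\text{ heavy}}\beta_w\phi_w,\qquad
  \expit\beta_w=\frac12+\frac{Z_w-\sigma_w\delta}{P_n\phi_w},\qquad
  \lambda_n=\|\theta_n\|_v .
\]
On this event $0<\sigma_w\beta_w<10b_j$, so $\lambda_n$ is bounded. The score
$S_n(\phi_w)$ equals $\sigma_w\delta$ at a heavy atom and $Z_w$ at a light one.
In the score of a balanced basis function, the heavy contributions cancel. All
basis functions therefore have scores of size at most $\delta$, and
$S_n(\theta)\le\lambda_n\delta=S_n(\theta_n)$ for feasible $\theta$. By
\eqref{eq:opt}, $\theta_n$ is a minimizer. It satisfies
condition~\eqref{eq:under}, as $\delta_n=\delta\le n^{-1/2}/K$.

The projection of $f$ on the active basis functions is its restriction to the
heavy atoms. Its squared error is $\sum_{j>K}p_j=O(n^{-1/2})$, so the projection
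hypothesis holds, but its coefficients sum to $K$. The function
$\tilde\theta=\sum_{w\text{ heavy}}\theta_0(w)\phi_w$ has bounded norm and
squared error $O(p_{K+1}b_K^2)=o(n^{-1/2})$. Thus
Assumption~\ref{ass:approx}(a) holds, and Step~1 gives
$\|G_n-G_0\|_2=o_p(n^{-1/4})$.

Take $h=f$ in \eqref{eq:identity}, and treat the first and last terms as in
Step~2. This gives
\[
  \hat\psi-\psi_0-P_nD^\star=S_n(f)+o_p(n^{-1/2})=K\delta+o_p(n^{-1/2}).
\]
Along the sample sizes $n=\lceil p_{k+1}^{-2}\rceil-1$, we have $K=k$ and
$n^{1/2}p_Kb_K\sim2^{k-2}$. Hence $K\delta=n^{-1/2}$ for all large $k$, and the
remainder is not $o_p(n^{-1/2})$.

\end{document}
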